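# Distributed SDDM Solvers: Short Proofs Without Inverse Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Tutunov, Bou-Ammar and Jadbabaie proved two time bounds for solving a linear system given by a symmetric diagonally dominant M-matrix (SDDM) on a network. One assumes full communication, and the other restricts communication to $R$ hops. We give short, self-contained proofs of both. The first follows from Gauss–Jordan elimination. The second follows, for all $R$ at once, from a classical one-hop iteration, which we analyze by one substitution and one completed square. Neither proof uses inverse chains, matrix powers, polynomial approximation or diagonalization.

## 1 Introduction

Diagonally dominant systems appear whenever one computes potentials or flows on a graph. Spielman and Teng [1] solved them in nearly linear time, and Peng and Spielman [2] obtained a parallel solver from chains of approximate inverses.

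Tutunov, Bou-Ammar and Jadbabaie [3] adapted such chains to networks in which each node holds one equation. Their solvers build a crude inverse from powers of a matrix and then refine its output in an outer loop. The development takes thirteen lemmas, five of them quoted from [2]. Its main results are Theorems 1 and 2 below. Their subsequent application to Newton's method is not treated here.

**Contributions:** We reprove both theorems by showing that each bound already exceeds the cost of a much plainer algorithm. The $R$-hop bound is a sum of two terms, one decreasing and one increasing in $R$. If $\kappa$ denotes the condition number, then

$$\frac{\kappa}{R}+R\ \ge\ 2\sqrt{\kappa}.$$

It therefore suffices to solve the system in $O(\sqrt\kappa\log(1/\epsilon))$ exchanges between neighbors. We prove this in a few lines, directly in the required norm. The full communication bound is at least of order $n^2$, which is enough time to solve the system exactly.

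Both algorithms are classical, and the energy function we use has earlier forms. Our contribution is the reduction to these algorithms and the short arrangement of the proof. Section 3.3 gives the attributions.

## 2 Preliminaries

### 2.1 Problem Setting

An $n\times n$ matrix $M$ is *SDDM* if it is symmetric positive definite, its off-diagonal entries are nonpositive, and $M_{kk}\ge\sum_{j\ne k}|M_{kj}|$ for every $k$. Write $\kappa=\lambda_{\max}(M)/\lambda_{\min}(M)$ and $x^\star=M^{-1}b$. For positive semidefinite $B$, write $\|u\|_B^2=u^{\mathsf T}Bu$.

**Definition.** A vector $\tilde x$ is an *$\epsilon$-close solution* of $Mx=b$ if $\|\tilde x-x^\star\|_M\le\epsilon\|x^\star\|_M$.

The network $\mathcal G$ has nodes $1,\dots,n$, and distinct nodes are adjacent, written $j\sim k$, when $M_{kj}\neq0$. We assume that the maximal degree $d_{\max}$ is at least $1$, since otherwise one division per node solves the system. For an integer $R\ge1$, put

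$$\alpha=\min\{\,n,\ 1+d_{\max}+\dots+d_{\max}^R\,\}.$$

In particular, $\alpha\ge d_{\max}$.

Node $k$ receives row $k$ of $M$, the entry $b_k$ and the precision $\epsilon$. It must output $\tilde x_k$. As in [3], nodes work synchronously, an operation on real numbers takes one time step, and a message needs at most $n$ steps to cross the network. Our bounds remain valid if every number sent or received also costs a step.

The solvers of [3] take one further input, the chain length $d=\lceil\log_2(c\kappa)\rceil$, where $c\approx3.16$. Their nodes thus know a number $K=2^d$ with

$$\kappa\le K=O(\kappa).$$

Our $R$-hop solver uses the same information, and our full communication solver does not need it. In time bounds, $\log\kappa$ means $\max\{1,\log\kappa\}$.

### 2.2 Standard Splitting & Two Inequalities

Write $M=D-A$, where $D$ is the diagonal of $M$. The matrix $A$ is symmetric with nonnegative entries. For every vector $h$, diagonal dominance gives

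$$h^{\mathsf T}(D+A)h\ \ge\ \sum_{j<k}A_{jk}(h_j+h_k)^2\ \ge\ 0.\tag{1}$$

Each diagonal entry of $M$ is at most $\lambda_{\max}(M)$, so for every vector $s$,

$$\|s\|_D^2\ \le\ \lambda_{\max}(M)\,s^{\mathsf T}s\ \le\ \kappa\|s\|_M^2.\tag{2}$$

## 3 Distributed SDDM Solvers

Let $M$ be SDDM and let $\epsilon\in(0,\tfrac12]$. The following are Theorems 1 and 2 of [3].

**Theorem 1.** *With full communication, the nodes can compute an $\epsilon$-close solution of $Mx=b$ in*

$$O\!\left(n^2\log\kappa\,\log\frac1\epsilon\right)$$

*time steps.*

**Theorem 2.** *For every $R\ge1$, with communication restricted to $R$ hops, the nodes can compute an $\epsilon$-close solution of $Mx=b$ in*

$$O\!\left(\left(\frac{\alpha\kappa}{R}+\alpha R\,d_{\max}\right)\log\frac1\epsilon\right)$$

*time steps.*

The two proofs are independent.

### 3.1 The Full Communication Solver

Each node keeps its own equation, and the nodes take turns supplying the pivot.

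> **Algorithm 1** (Gauss–Jordan elimination)
>
> 1. Node $k$ sets $r_k=(M_{k1},\dots,M_{kn},b_k)$.
> 2. For $p=1,\dots,n$:
>    - Node $p$ divides $r_p$ by the pivot $[r_p]_p$ and broadcasts the result.
>    - Every node $k\ne p$ replaces $r_k$ by $r_k-[r_k]_p\,r_p$.
> 3. Node $k$ returns the last entry of $r_k$.

**Proof of Theorem 1.** We first check that no pivot vanishes. When stage $p$ begins, the first $p-1$ columns are those of the identity. Row $p$ has been changed only by subtracting combinations of the original rows $1,\dots,p-1$. Its first $n$ entries therefore form a vector $u^{\mathsf T}M$ with $u_p=1$ and $u_j=0$ for $j>p$. Since $[u^{\mathsf T}M]_j=0$ for $j<p$, the pivot equals $u^{\mathsf T}Mu>0$.

Row operations preserve the solution, and the final coefficient matrix is the identity. Hence the output is exactly $x^\star$.

Each stage uses $O(n)$ operations per node and one broadcast of $n+1$ numbers. The broadcast takes $O(n)$ steps even if each copy is charged to its sender: node $p$ passes entry $j\le n$ to node $j$ for distribution and distributes the last entry itself. The total time is $O(n^2)$, which is within the stated bound. ∎

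### 3.2 The R-Hop Solver

Given $\gamma>0$, start from $x_{-1}=x_0=0$ and define $x_{t+1}$ by

$$(1+\gamma)Dx_{t+1}+(1-\gamma)Dx_{t-1}=(D+A)x_t+b.\tag{3}$$

Because $D$ is diagonal, an iteration requires only one number from each neighbor.

> **Algorithm 2** (second-order Richardson iteration, at node $k$)
>
> 1. Set $\gamma=1/(2\sqrt K)$, $q=\lceil\gamma^{-1}\ln(2/\epsilon^2)\rceil$ and $[x_{-1}]_k=[x_0]_k=0$.
> 2. For $t=0,\dots,q-1$, exchange current values with the neighbors and set
> $$[x_{t+1}]_k=\frac1{1+\gamma}\left([x_t]_k-(1-\gamma)[x_{t-1}]_k+\frac{b_k+\sum_{j\sim k}A_{kj}[x_t]_j}{D_{kk}}\right).$$
> 3. Return $\tilde x_k=\tfrac12\big([x_q]_k+[x_{q-1}]_k\big)$.

**Analysis of Algorithm 2:** We exhibit an energy that shrinks by a fixed factor in each iteration and controls the error of the output.

**Lemma 1.** *If $0<\gamma\le1/(2\sqrt\kappa)$, then for every $q\ge0$,*

$$\Big\|\tfrac12(x_q+x_{q-1})-x^\star\Big\|_M^2\ \le\ 2e^{-\gamma q}\,\|x^\star\|_M^2.$$

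*Proof.* The constant sequence $x^\star$ satisfies (3), so the errors $y_t=x_t-x^\star$ satisfy

$$(D+A)y_t=(1+\gamma)Dy_{t+1}+(1-\gamma)Dy_{t-1}.\tag{4}$$

Define

$$E_t=(1+\gamma)\|y_t\|_D^2+(1-\gamma)\|y_{t-1}\|_D^2-y_{t-1}^{\mathsf T}(D+A)y_t.$$

Since $y_0=y_{-1}=-x^\star$, we have $E_0=\|x^\star\|_M^2$. By symmetry of $D+A$, the last terms of both $E_t$ and $E_{t+1}$ contain the vector $(D+A)y_t$. Substituting (4) for this vector gives

$$\frac{E_t}{1+\gamma}\ =\ \|y_t\|_D^2-y_{t-1}^{\mathsf T}Dy_{t+1}\ =\ \frac{E_{t+1}}{1-\gamma}.\tag{5}$$

Thus $E_q=\big(\frac{1-\gamma}{1+\gamma}\big)^qE_0\le e^{-\gamma q}\|x^\star\|_M^2$.

Now write $y_q=s+h$ and $y_{q-1}=s-h$, so that $s$ is the error to be bounded. Expanding and completing the square,

$$\begin{aligned}
E_q&=2\|s\|_D^2+2\|h\|_D^2+4\gamma\,s^{\mathsf T}Dh-s^{\mathsf T}(D+A)s+h^{\mathsf T}(D+A)h\\
&=\|s\|_M^2-2\gamma^2\|s\|_D^2+2\|h+\gamma s\|_D^2+h^{\mathsf T}(D+A)h.
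\end{aligned}$$

By (1) and (2), this is at least $(1-2\gamma^2\kappa)\|s\|_M^2\ge\frac12\|s\|_M^2$. ∎

**Proof of Theorem 2.** By Lemma 1 and the choice of $q$, Algorithm 2 returns an $\epsilon$-close solution. It communicates over one hop only, which is allowed for every $R$. It performs $q=O(\sqrt\kappa\log(1/\epsilon))$ iterations of $O(d_{\max})$ steps each. Finally,

$$2\,d_{\max}\sqrt\kappa\ \le\ \alpha\left(\frac\kappa R+R\right)\ \le\ \frac{\alpha\kappa}{R}+\alpha R\,d_{\max}.\tag{6}$$

This gives the stated time bound. ∎

**Remark.** Knowledge of $K$ is needed only to halt. Without it, the nodes can run Algorithm 2 for $K=1,4,16,\dots$ and always keep the latest output. Every run with $K\ge\kappa$ succeeds, and the costs grow geometrically. The stored vector is therefore $\epsilon$-close at all times after the first $O(d_{\max}\sqrt\kappa\log(1/\epsilon))$ steps.

The bound is also applied in [3] to graph Laplacians, which are singular. The same algorithm covers them, as the appendix shows.

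**Corollary 1.** *Let $M$ be the Laplacian of a connected graph with positive edge weights in $[W_{\min},W_{\max}]$, and let $\mathbf 1^{\mathsf T}b=0$. Then Theorem 2 holds with $x^\star$ any solution and $\kappa$ the ratio of the largest to the smallest nonzero eigenvalue. For $1\le R\le n$, the time is*

$$O\!\left(\frac{n^3\alpha}{R}\,\frac{W_{\max}}{W_{\min}}\,\log\frac1\epsilon\right).$$

### 3.3 Comparison to Existing Literature

**Inverse chains:** The only earlier proof of Theorems 1 and 2 that we know is the chain argument of [3], which also appears in [4]. Later work [5] reuses that solver. The argument needs a calculus of matrix approximations, a factorization identity, an error bound along the chain, an estimate of the chain's length and a convergence theorem for the outer loop. The $R$-hop case adds the sparsity and local computation of matrix powers. Lemma 1 and inequality (6) replace all of these in Theorem 2, and the positivity of the pivots suffices for Theorem 1.

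**Accelerated iterations:** Recurrence (3) is a diagonally scaled form of Frankel's second-order Richardson method [6], also known as Polyak's heavy-ball method [7]. The $\sqrt\kappa$ rate of this method and of the Chebyshev iteration is classical [8], and both have been used on networks [9, 10]. To our recollection, Tutunov's thesis [11] also gives a Chebyshev solver for diagonally dominant systems. We claim no novelty for the rate, nor for parallel elimination [12].

Given (6), one could finish Theorem 2 with the Chebyshev iteration instead. A complete proof along that route symmetrizes and diagonalizes $D^{-1}M$, bounds the Chebyshev polynomials inside and outside $[-1,1]$, and converts the normalized polynomials into an iteration. An eigenvalue analysis of (3) also requires diagonalization, together with control of the transient growth of a nonnormal iteration matrix. Lemma 1 needs none of these steps.

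**Energy arguments:** The middle expression in (5) is, in the $D$ inner product, the Lyapunov function of Merkulov and Oseledets [13], who derive it through a Schur decomposition. The closest result to Lemma 1 is Orvieto's [15, Theorem 4.1], which builds on [14]. He rewrites heavy ball as a damped Verlet scheme, constructs an exactly decaying energy from a modified Hamiltonian, and compares that energy with the objective.

In the form (3), the exact decay follows from a single substitution. Returning the midpoint then reduces the comparison to a single square, with the remainder supplied by diagonal dominance. The half-sum and half-difference variables are a standard device in the stability theory of three-level difference schemes developed by Samarskii [16].

## 4 Conclusion

Both solver theorems of [3] follow from elementary arguments, with the same inputs and the same error norm. With full communication, $O(n^2)$ steps give the exact solution. With one-hop communication, $O(d_{\max}\sqrt\kappa\log(1/\epsilon))$ steps give an $\epsilon$-close solution, and this meets the $R$-hop bound for every $R$.

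## Appendix: Laplacian Solver Proof

**Proof of Corollary 1.** Here $D$ is still positive definite and (1) still holds. Lemma 1 uses (2) only for the vector $s=\frac12(y_q+y_{q-1})$, so it suffices to verify (2) for that vector.

Adding a multiple of $\mathbf 1$ to $x^\star$ does not affect the definition of an $\epsilon$-close solution. Choose $x^\star$ with $\mathbf 1^{\mathsf T}Dx^\star=0$. Since $\mathbf 1^{\mathsf T}(D+A)=2\cdot\mathbf 1^{\mathsf T}D$, induction in (4) gives $\mathbf 1^{\mathsf T}Dy_t=0$ for all $t$. Hence $\mathbf 1^{\mathsf T}Ds=0$. If $m$ is the mean of the entries of $s$, then

$$\|s\|_D^2\ \le\ \|s-m\mathbf 1\|_D^2\ \le\ \lambda_{\max}(M)\,\|s-m\mathbf 1\|_2^2\ \le\ \kappa\|s\|_M^2.$$

Thus Lemma 1 and the proof of Theorem 2 apply unchanged.

It remains to bound $\kappa$. Inequality (1) gives $\|z\|_M^2\le2\|z\|_D^2$ for all $z$, so $\lambda_{\max}(M)\le2nW_{\max}$. A unit vector $z\perp\mathbf 1$ has an entry of magnitude at least $n^{-1/2}$ and another entry of the opposite sign. Applying Cauchy–Schwarz along a path of fewer than $n$ edges between these two nodes gives $z^{\mathsf T}Mz\ge W_{\min}/n^2$. Hence $\kappa\le2n^3W$, where $W=W_{\max}/W_{\min}\ge1$. For $R\le n$,

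$$d_{\max}\sqrt\kappa\ \le\ \alpha\sqrt{2n^3W}\ \le\ \sqrt2\,\frac{n^3\alpha}{R}\,W.$$

Multiplying by $\log(1/\epsilon)$ gives the stated time bound. ∎
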